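\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sample-Optimal List-Decodable Regression using Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much genuine data is needed for list-decodable linear regression in $\R^d$ when an $\alpha$ fraction of the batches is genuine. Suppose the target error is $\eps$ times the noise level and each batch has $\Omega(1/(\alpha\eps^2))$ samples. Against an adversary who sees the genuine data, a deterministic polynomial time algorithm finds a list of size $2/\alpha$ from $O(d/(\alpha\eps^2))$ genuine samples. We prove that this is optimal for large $d$, even with unlimited computation and any dimension-free list size. For constant $\eps$, Das, Jain, Kong and Sen used $\tilde O(d/\alpha^3)$ genuine samples and a list of size $O(1/\alpha^2)$.

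Against an adversary who does not see the genuine data, the factor $1/\alpha$ disappears. A polynomial time algorithm then needs only $\tilde O(d/\eps^2)$ genuine samples for large $d$, as if it were told which batches are genuine. Both algorithms assume no moments beyond the second.
\end{abstract}

\section{Introduction}

Regression data is often pooled from many sources, each contributing a small batch of samples. If only an $\alpha<1/2$ fraction of the sources is reliable, the others can imitate different regression models. The learner must then settle for a short list that contains a good estimate of the true vector $w^*\in\R^d$.

Das, Jain, Kong and Sen~\cite{DJKS} showed that this can be done in polynomial time once the batch size $n$ is $\tilde\Omega(1/\alpha)$. Their theorem asks for at least $dn^2\log d$ genuine batches, and hence for about $d/\alpha^3$ genuine samples or more. Diakonikolas, Kane, Karmalkar, Liu and Pittas~\cite{DKKLP} reduced the batch size and the list size under stronger assumptions, using a number of batches that is a large power of $d$. Regression on clean data needs only $O(d)$ samples. We ask how much of this gap is inherent.

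The answer depends on whether the adversary is \emph{adaptive}, and writes its batches after seeing the genuine ones as in~\cite{DJKS}, or \emph{oblivious}, as in~\cite{DKKLP}.

\begin{theorem}[Informal]
Let the noise variance be at most $\sigma^2$, let $n=\Omega(1/(\alpha\eps^2))$, and let $d$ be large. The number of genuine samples needed to find $O(1/\alpha)$ vectors, one of them within $\eps\sigma$ of $w^*$, is $\Theta(d/(\alpha\eps^2))$ against an adaptive adversary and $\tilde\Theta(d/\eps^2)$ against an oblivious one. Both bounds are attained in polynomial time.
\end{theorem}

Thus larger batches reduce the number of sources needed, and far fewer than $d$ genuine sources can suffice. Our algorithms do not filter or clip gradients. Each batch solves its own least squares problem inside an ellipsoid, and the ellipsoid is learned from the constraints that the batches run into.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:alg} presents and analyzes the algorithms. The supporting lemmas and the lower bound are proved in the appendices.

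\section{Related Work}

{\bf List-Decodable Estimation.}
Charikar, Steinhardt and Valiant~\cite{CSV} gave the first efficient algorithms in this area. They assign a parameter to each data point, confine the parameters to a common ellipsoid of small trace, and alternate this step with clustering. We take this architecture from them. Their clustering step uses strong convexity of each individual loss, which fails for a batch with $n<d$. Without batches, the regression algorithms of~\cite{KKK,RY} take time $d^{\mathrm{poly}(1/\alpha)}$, and a statistical query lower bound suggests that the exponent must grow with $1/\alpha$~\cite{DKPPS}.

{\bf Regression from Batches.}
Learning from untrusted batches goes back to~\cite{QV}. The works closest to ours are~\cite{DJKS,DKKLP}, which we compare with in Section~\ref{sec:main}. For mixtures of regressions, batches were exploited in~\cite{Kong,JSKDO}. In~\cite{JSKDO}, every batch consists of i.i.d.\ samples whose covariates have bounded second moments, and most batches may have size two. That algorithm uses $\tilde O(d/\alpha)$ samples from a component of weight $\alpha$. For batches of size $\Omega(1/\alpha)$, our oblivious result removes this factor $1/\alpha$ and allows the other batches to be arbitrary.

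{\bf Adaptive and Oblivious Adversaries.}
The two adversaries are equivalent in great generality if one ignores polynomial factors in the sample size~\cite{BV}, and they have different sample complexities in Gaussian mean testing~\cite{CHLLN}. Our lower bound plants many overlapping candidates for the genuine set, as in Steinhardt's lower bound for semi-random planted clique~\cite{Ste}. It does so through a positive semidefinite completion of the kind that defines the Lov\'asz theta function~\cite{Lov}.

{\bf Borrowed Tools.}
We update the ellipsoid with the barrier of Batson, Spielman and Srivastava~\cite{BSS}, viewed as an online algorithm as in~\cite{ALO}. The guarantee we extract is modeled on stable lotteries in committee selection~\cite{CJMW}. The analysis of a single fit follows the small-ball method~\cite{Men} and trace norm bounds for multitask learning~\cite{PM}. Selection on held-out samples is a median-of-means tournament~\cite{LM}; see also~\cite{JSKDO}. Repeatedly halving the error while keeping the list short is also the plan of~\cite{DKKLP}, and products of statistics of disjoint parts of a batch appear in~\cite{Kong}.

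\section{Problem formulation}\label{sec:problem}

The input is a collection $B$ of $m$ batches, each with $n$ samples $(x,y)\in\R^d\times\R$. An unknown set $G\subseteq B$ with $|G|\ge\alpha m$ is \emph{genuine}, and the samples in these batches are independent. An \emph{adaptive} adversary chooses the other batches after seeing the genuine samples. An \emph{oblivious} adversary chooses them before the genuine samples are drawn, with full knowledge of $G$, $w^*$ and the distributions.

\paragraph{Distribution Assumptions.}
Each genuine sample has the form $y=w^*\cdot x+\eta$. For known $\theta\in(0,1]$ and $\sigma>0$, we assume:
\begin{enumerate}
\item $\E[xx^\top]\preceq I$, and $\E|x\cdot u|\ge\theta\|u\|$ for all $u$.
\item $\E[\eta x]=0$ and $\E[\eta^2xx^\top]\preceq\sigma^2I$.
\end{enumerate}
Different samples may have different distributions, and $\eta$ may depend on $x$.

These assumptions are weaker than those of~\cite{DJKS}. There the noise is centered and independent of $x$, the norm $\|x\|$ is bounded, $I/C_3\preceq\E[xx^\top]\preceq I$, and $\E(x\cdot u)^4\le C(\E(x\cdot u)^2)^2$. H\"older's inequality gives $(\E|x\cdot u|)^2\ge(\E(x\cdot u)^2)^3/\E(x\cdot u)^4$, so our assumptions hold with $\theta=(CC_3)^{-1/2}$.

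\section{Notation}

For a set $S$ of samples, let $f_S(w)=\frac1{|S|}\sum_S(y-w\cdot x)^2$. If the samples are genuine, let $\xi_S=\frac1{|S|}\sum_S\eta x$, so that
\begin{equation}\label{eq:excess}
f_S(w^*+\Delta)-f_S(w^*)=\frac1{|S|}\sum_S(x\cdot\Delta)^2-2\,\xi_S\cdot\Delta .
\end{equation}
A matrix $Z\succeq0$ defines the ellipsoid $\cE(Z)=\{Z^{1/2}u:\|u\|\le1\}=\{\Delta:\Delta\Delta^\top\preceq Z\}$. For an affine subspace $F$, we write $\pi_F(w)$ for $w$ minus its orthogonal projection onto $F$. We write $\dist(w,L)=\min_{c\in L}\|w-c\|$, and $y_{\max}$ for the largest absolute value of a label in the input. Running times count operations on real numbers. The notation $\tilde O$ hides logarithmic factors, including the logarithm of $R_0/\sigma$ when a bound $R_0\ge\|w^*\|$ is used.

\section{Main Results}\label{sec:main}

The main theorem of~\cite{DJKS} requires $n\gtrsim C^2C_3^2\log^2(2/\alpha)/\alpha$ and $|G|\gtrsim dn^2\log d$, with a further factor for heavy-tailed noise. It gives a list of size $4/\alpha^2$ and error $O(CC_3\sigma\log(2/\alpha)/\sqrt{\alpha n})$. Our first result improves all four bounds against the same adversary. We do not optimize constants.

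\begin{theorem}[Adaptive adversary]\label{thm:adaptive}
Let $0<\eps\le1/\theta$, and suppose that
\begin{equation}\label{eq:cond}
\frac1{\alpha n}+\frac{d}{\alpha n|G|}\le10^{-14}\,\theta^4\eps^2 .
\end{equation}
Algorithm~\ref{alg:adaptive} is deterministic, runs in time $\mathrm{poly}(m,n,d,\log(2+y_{\max}/\sigma))$, and returns a list $L$ with $|L|\le2/\alpha$. With probability at least $1-\min\{0.01,e^{-|G|/9}\}$, it satisfies $\dist(w^*,L)\le\eps\sigma$.
\end{theorem}

Under the assumptions of~\cite{DJKS}, the theorem applies once $n\gtrsim CC_3/\alpha$ and $n|G|\gtrsim CC_3d/\alpha$, and gives error
\[
O\Big(CC_3\,\sigma\sqrt{\frac1{\alpha n}+\frac d{\alpha n|G|}}\Big).
\]
In particular, $d$ genuine batches give error $O(CC_3\sigma/\sqrt{\alpha n})$. The second term under the root is $1/\alpha$ times its value for clean data. This loss is unavoidable for every batch size.

\begin{theorem}[Lower bound]\label{thm:lower}
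For $\alpha\le1/4$ and $\ell\ge1$, there are $m_0=\alpha^{-O(1+\alpha\ell)}$ and $d_0=O(\log(\ell/\alpha))$ with the following property. Let $m\ge m_0$, $d\ge d_0$ and $n\ge1$. For every algorithm that returns a list $L$ of at most $\ell$ vectors, there is an instance with an adaptive adversary on which, with probability at least $3/4$,
\[
\dist(w^*,L)>10^{-3}\sigma\min\Big\{1,\sqrt{\frac d{\alpha^2mn}}\Big\}.
\]
In this instance $\|w^*\|\le\sigma$, the genuine covariates are i.i.d.\ $N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq I$, and the noise is independent and Gaussian with variance at most $\sigma^2$.
\end{theorem}

An oblivious adversary cannot force this loss. The case $t=1$ of the next theorem shows this, and larger $t$ extends the method to smaller batches.

\begin{theorem}[Oblivious adversary]\label{thm:oblivious}
Let $t\ge1$ be an integer, let $\eps,\delta\in(0,1]$, and let $R_0\ge\max\{\|w^*\|,2\eps\sigma\}$ be given. Put $\kappa=10^{16}\theta^{-8}$ and $J=\lceil\log_2(R_0/(\eps\sigma))\rceil$. Suppose the adversary is oblivious and
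\[
n\ge\frac{\kappa t^2\alpha^{-1/t}}{\eps^2},\qquad
\alpha m\ge\Big(\frac{\kappa t^2d}{n}\Big)^t(\eps^{-2t}+J)+130J\ln\frac{2J}\delta .
\]
Algorithm~\ref{alg:oblivious} runs in time $\mathrm{poly}(m,n,d^t)$ and returns a list $L$ with $|L|\le2/\alpha$. With probability at least $1-\delta$, it satisfies $\dist(w^*,L)\le\eps\sigma$.
\end{theorem}

For $t=1$ and constant $\theta$, this uses $O(d/\eps^2+dJ+nJ\log(2J/\delta))$ genuine samples.

The algorithm of~\cite{DKKLP} assumes isotropic, hypercontractive covariates whose moments of order $\Theta(k)$ have sum-of-squares certificates. It uses $\tilde O((kd)^{O(k)}/\alpha+\alpha^{-3})$ batches of size at least $k^2\alpha^{-6/k}$, and its error bound is at least $k\sigma\alpha^{-3/k}/\sqrt n$. Take $t=\lceil k/6\rceil$ and $\eps=t\alpha^{-1/(2t)}\sqrt{\kappa/n}$ in Theorem~\ref{thm:oblivious}. This attains that batch size and error, up to constants, from $\tilde O(d^t+1/\alpha)$ batches in total.

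Together, the three theorems give both sample complexities up to absolute constants.

\begin{corollary}\label{cor:main}
Let $\theta=1/2$ and $\|w^*\|\le\sigma$. Fix $\alpha\le1/4$, $\eps\le10^{-3}$, a list size $\ell\ge2/\alpha$, and $n\ge\kappa/(\alpha\eps^2)$. For all sufficiently large $d$, the least value of $\alpha mn$ for which error $\eps\sigma$ is achievable with probability $2/3$ is $\Theta(d/(\alpha\eps^2))$ against adaptive adversaries and $\Theta(d/\eps^2)$ against oblivious adversaries.
\end{corollary}

\begin{remark}
Our optimality claims concern the amount of data, not the batch size. We also leave open whether the term $dJ$, which matters when $\|w^*\|/\sigma$ is very large, is needed against an oblivious adversary.
\end{remark}

\section{Technical Overview}\label{sec:overview}

Treat $\theta$ as a constant, and suppose we have $O(1/\alpha)$ vectors, one of them within $R$ of $w^*$. The task is to halve $R$. A single batch cannot fit $d$ parameters. It can, however, fit a vector in an ellipsoid $\cE(Z)$, where the statistical error is governed by $\sqrt{\tr Z/n}$. So we would like an ellipsoid of small trace that contains $w^*$, or one that serves most batches equally well.

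\paragraph{Learning the ellipsoid.}
Let a batch minimize its loss over an ellipsoid of trace about $\rho^2$ around the current estimates. Either its fit is at least as good as $w^*$, or the tangent hyperplane at the fit separates $w^*$ from the ellipsoid. This is a consequence of convexity, so it holds for adversarial batches too. We feed the normals of these hyperplanes to a barrier, which stretches later ellipsoids in their directions. Over $T$ rounds, the second alternative then occurs at most $(d+T)R^2/\rho^2$ times. Taking $\rho^2\approx R^2(1+d/T)/\alpha$ makes this a small fraction of $\alpha T$. The magnitudes of the losses never enter, so nothing has to be clipped.

\paragraph{Where the adversary matters.}
Against an oblivious adversary we use a fresh batch in each round, so $T\approx m$. The ellipsoid is independent of that batch, and the relevant quantity is
\[
\frac{\rho^2}{R^2n}\approx\frac1{\alpha n}+\frac d{n|G|}.
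\]
Against an adaptive adversary we reuse the batches, so $\rho^2\approx R^2/\alpha$. We now need a bound for all ellipsoids at once, which costs a factor $1+d/|G|$ and leads to~\eqref{eq:cond}.

\paragraph{Smaller batches.}
We can cut a batch into $t$ blocks and give the barrier the tensor product of their $t$ normals. Then all $t$ fits are worse than $w^*$ in at most $(d^t+T)(R/\rho)^{2t}$ rounds, so $\rho\approx R\alpha^{-1/(2t)}$ is enough when $T\ge d^t$.

\paragraph{Why adaptivity costs $1/\alpha$.}
Consider many overlapping sets of about $\alpha m$ batches. We construct one data distribution under which each of these sets looks exactly genuine. Two batches that lie in no common set can be correlated freely. Suitable negative correlations push the regression vectors of the different sets a distance $\sigma\sqrt{d/(\alpha^2mn)}$ apart, and a short list cannot cover them all.

\section{Algorithms and Proofs of Theorems~\ref{thm:adaptive} and~\ref{thm:oblivious}}\label{sec:alg}

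\paragraph{Regularity Conditions.}
For a set $S$ of genuine samples and $Z\succeq0$, define
\[
D_S(Z)=\frac1{\sqrt{\tr Z}}\bigg[\sup_{\Delta\in\cE(Z)}\Big(\theta\|\Delta\|-\frac1{|S|}\sum_S|x\cdot\Delta|\Big)+\frac{\|Z^{1/2}\xi_S\|}\sigma\bigg],
\]
with $D_S(0)=0$. Both terms are nonnegative, and rescaling $Z$ does not change $D_S(Z)$. We call $S$ \emph{$\tau$-regular for $Z$} if $D_S(Z)\le\tau$. In that case, \eqref{eq:excess} and the Cauchy--Schwarz inequality show that every $\Delta\in\cE(Z)$ with $\theta\|\Delta\|\ge2\tau\sqrt{\tr Z}$ satisfies
\begin{equation}\label{eq:growth}
f_S(w^*+\Delta)-f_S(w^*)\ge\theta^2\|\Delta\|^2/4-2\sigma\tau\sqrt{\tr Z}.
\end{equation}

\begin{lemma}\label{lem:reg}
(a) For fixed $Z$, we have $\Pr[D_S(Z)>\tau]\le9/(|S|\tau^2)$.

(b) Let $\tau=3600\sqrt{(1+d/|G|)/n}$. With probability at least $1-\min\{0.01,e^{-|G|/9}\}$, for every $Z\succeq0$ at least $3|G|/4$ genuine batches are $\tau$-regular for $Z$.
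\end{lemma}

\paragraph{Subroutines.}
Both algorithms use three subroutines. Given any samples $S$, an affine subspace $F$, a matrix $Y\succ0$ and $\rho>0$, the subroutine $\textsc{Fit}(S,F,Y,\rho)$ returns the pair
\[
w\in\arg\min\big\{f_S(w'):\pi_F(w')^\top Y^{-1}\pi_F(w')\le\rho^2\big\},\qquad p=Y^{-1}\pi_F(w)/\rho .
\]
By construction, $p^\top Yp\le1$. This is least squares with one convex quadratic constraint, which is solved by a singular value decomposition and a one-dimensional search~\cite{GVL}.\footnote{The search can stop early. Using the minimizer for any radius in $[\rho,2\rho]$, and normalizing $p$ by that radius, changes only the absolute constants.}

\begin{lemma}\label{lem:fit}
Let $(w,p)=\textsc{Fit}(S,F,Y,\rho)$ with $\tr Y\le2$. Let $v=\pi_F(w^*)$, and let $\Pi$ be the orthogonal projector onto the direction space of $F$. Let $r>0$ satisfy $r^2\dim F+\|v\|^2\le\rho^2$. Suppose that $S$ is genuine and $\tau$-regular for $Z=3(r^2\Pi+\rho^2Y+vv^\top)$, and that
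\begin{equation}\label{eq:fit}
25\,\tau\rho\le\min\{\theta r,\ \theta^2r^2/\sigma\}.
\end{equation}
Then $\|w-w^*\|\le r$ or $p\cdot v\ge\rho$.
\end{lemma}

The subroutine $\textsc{Shape}(A,u)$ returns $Q+Q^2/\tr(Q^2)$, where $Q=(uI-A)^{-1}$.

\begin{lemma}[after~\cite{BSS}]\label{lem:barrier}
Let $A_0$ be the $h\times h$ zero matrix. For $k\ge1$, let $Y_k=\textsc{Shape}(A_{k-1},h+k)$, and let $A_k-A_{k-1}$ be any average of matrices $pp^\top$ with $p^\top Y_kp\le1$. Then $Y_k\succ0$, $\tr Y_k\le2$ and $A_k\prec(h+k)I$ for all $k\ge1$.
\end{lemma}

The subroutine $\textsc{Cluster}(W,R)$ takes a multiset $W$, initially unmarked. As long as some unmarked $w\in W$ has at least $\alpha|W|/2$ unmarked points within distance $R/3$, it adds $w$ to its output and marks those points.

\begin{lemma}\label{lem:cluster}
The output $L$ of $\textsc{Cluster}(W,R)$ has size at most $2/\alpha$. If at least $\alpha|W|/2$ points of $W$ are within $R/6$ of $w^*$, then $\dist(w^*,L)\le R/2$.
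\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{AdaptiveDecoder}}\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE {\bf Input:} batches $B$, and $\alpha,\theta,\sigma,\eps$.
\STATE $J\gets\lceil\log_2((2y_{\max}+4\sigma)/(\theta\eps\sigma))\rceil$ and $L\gets\{0\}$.
\FOR{$j=J,J-1,\dots,1$}
\STATE $R\gets2^j\eps\sigma$, $\rho\gets3R/\sqrt\alpha$, $F\gets\mathrm{span}(L)$, $A\gets0$, $W\gets\emptyset$.
\FOR{$k=1,\dots,d$}
\STATE $Y\gets\textsc{Shape}(A,d+k)$.
\STATE For each $b\in B$, let $(w_b,p_b)\gets\textsc{Fit}(b,F,Y,\rho)$ and add $w_b$ to $W$.
\STATE $A\gets A+\frac1m\sum_{b\in B}p_bp_b^\top$.
\ENDFOR
\STATE $L\gets\textsc{Cluster}(W,R)$.
\ENDFOR
\STATE Return $L$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The list size follows from Lemma~\ref{lem:cluster}. The algorithm makes $Jdm$ calls to \textsc{Fit}, and $1/(\theta\eps)\le\sqrt n$ by~\eqref{eq:cond}. This gives the running time.

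Assume the event of Lemma~\ref{lem:reg}(b). By~\eqref{eq:cond}, its parameter satisfies
\[
\tau\le3.6\cdot10^{-4}\sqrt\alpha\,\theta^2\eps\le\theta/2 .
\]
We show that each stage $j$ starts with $\dist(w^*,L)\le2^j\eps\sigma$ and ends with $\dist(w^*,L)\le2^{j-1}\eps\sigma$.

Some genuine batch $b$ is $\tau$-regular for $w^*w^{*\top}$. Applying~\eqref{eq:growth} with $\Delta=-w^*$ gives
\[
y_{\max}^2\ge f_b(0)-f_b(w^*)\ge\theta^2\|w^*\|^2/4-\sigma\theta\|w^*\| .
\]
Hence $\|w^*\|\le(2y_{\max}+4\sigma)/\theta\le2^J\eps\sigma$, as the first stage requires.

Now consider a stage that starts with $\dist(w^*,L)\le R$. Put $v=\pi_F(w^*)$ and $r=R/6$. Since $\|v\|\le R$ and $\dim F\le2/\alpha$, we have $r^2\dim F+\|v\|^2\le\rho^2$. Since $\eps\le\min\{1/\theta,R/\sigma\}$,
\[
25\tau\rho\le0.027\,\theta^2\eps R\le\theta^2\eps R/36\le\min\{\theta r,\theta^2r^2/\sigma\}.
\]
Within one round $k$, the matrix $Z$ of Lemma~\ref{lem:fit} is the same for all batches. That lemma therefore applies to at least $\frac34\alpha md$ of the $md$ fits of the stage.

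By Lemma~\ref{lem:barrier}, the final matrix $A$ satisfies $v^\top Av\le2dR^2$. Each fit with $p\cdot v\ge\rho$ contributes at least $\rho^2/m$ to $v^\top Av$, so there are at most $\frac29\alpha md$ such fits. Thus at least $(\frac34-\frac29)\alpha md>\alpha|W|/2$ fits lie within $R/6$ of $w^*$. By Lemma~\ref{lem:cluster}, the stage ends with $\dist(w^*,L)\le R/2$.
\end{proof}

\paragraph{The oblivious adversary.}
Algorithm~\ref{alg:oblivious} needs two more ingredients. The first turns a matrix $Y\succ0$ on $(\R^d)^{\otimes t}$ into one $d\times d$ matrix per block. For $1\le i\le t$ and nonzero $p_1,\dots,p_{i-1}\in\R^d$, define $Y[p_{<i}]\succ0$ by
\[
u^\top Y[p_{<i}]\,u=\sum_e(p_1\otimes\dots\otimes p_{i-1}\otimes u\otimes e)^\top\,Y\,(p_1\otimes\dots\otimes p_{i-1}\otimes u\otimes e),
\]
where $e$ ranges over the standard basis of $(\R^d)^{\otimes(t-i)}$. If one of $p_1,\dots,p_{i-1}$ is zero, set $Y[p_{<i}]=I/d$. For nonzero vectors and $P=p_1\otimes\dots\otimes p_t$, the definition gives
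\begin{equation}\label{eq:chain}
\tr Y[p_{<1}]=\tr Y,\qquad\tr Y[p_{<i+1}]=p_i^\top Y[p_{<i}]\,p_i,\qquad P^\top YP=p_t^\top Y[p_{<t}]\,p_t .
\end{equation}

The second ingredient is $\textsc{Select}(S,U,R)$, which picks one point of a finite set $U$. It splits $S$ into $s=\lceil8\ln(16|U|)\rceil$ parts of size $\lfloor|S|/s\rfloor$. Say that $w$ \emph{beats} $w'$ if $w$ has strictly smaller loss on more than half of the parts. The subroutine returns a point $w\in U$ that beats every $w'\in U$ with $\|w'-w\|\ge R/12$. If there is none, it returns any point of $U$.

\begin{lemma}\label{lem:select}
Let $\eps\le\min\{1,R/\sigma\}$, and let $U$ be a fixed set with $\dist(w^*,U)\le\theta R/200$. If $S$ consists of at least $10^8\theta^{-4}\eps^{-2}\ln(16|U|)$ genuine samples, then with probability at least $15/16$ the point $\textsc{Select}(S,U,R)$ is within $R/6$ of $w^*$.
\end{lemma}

Stage $j$ of the algorithm uses $T_j$ fresh batches, where
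\[
\eps_j=\min\{1,2^j\eps\},\qquad
T_j=\bigg\lceil\frac1\alpha\bigg(\Big(\frac{\kappa t^2d}{n\eps_j^2}\Big)^t+128\ln\frac{2J}\delta\bigg)\bigg\rceil .
\]
Since $\sum_{j=1}^J\eps_j^{-2t}\le\eps^{-2t}+J$, the hypothesis of Theorem~\ref{thm:oblivious} ensures that $\sum_jT_j\le m$.

\begin{algorithm}[ht]
\caption{\textsc{ObliviousDecoder}}\label{alg:oblivious}
\begin{algorithmic}[1]
\STATE {\bf Input:} batches $B$, and $\alpha,\theta,\sigma,\eps,\delta,t,R_0$.
\STATE Draw disjoint uniformly random groups $B_1,\dots,B_J\subseteq B$ with $|B_j|=T_j$. Set $L\gets\{0\}$.
\FOR{$j=J,J-1,\dots,1$}
\STATE $R\gets2^j\eps\sigma$, $\rho\gets R\,(8(1+d^t/T_j)/\alpha)^{1/(2t)}$, $W\gets\emptyset$.
\STATE $A_c\gets0\in\R^{d^t\times d^t}$ for each $c\in L$.
\FOR{$k=1,\dots,T_j$}
\STATE Cut the $k$th batch of $B_j$ into blocks $S_1,\dots,S_t$ of size $\lfloor n/(2t)\rfloor$ and a remainder $S_0$.
\FOR{$c\in L$}
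\STATE $Y\gets\textsc{Shape}(A_c,d^t+k)$.
\STATE For $i=1,\dots,t$ in order, $(w_{c,i},p_i)\gets\textsc{Fit}(S_i,\{c\},Y[p_{<i}],\rho)$.
\STATE $A_c\gets A_c+PP^\top$, where $P=p_1\otimes\dots\otimes p_t$.
\ENDFOR
\STATE Add $\textsc{Select}(S_0,U,R)$ to $W$, where $U=\{w_{c,i}:c\in L,\ i\le t\}$.
\ENDFOR
\STATE $L\gets\textsc{Cluster}(W,R)$. If this is empty, set $L\gets\{0\}$.
\ENDFOR
\STATE Return $L$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
The list size and running time are immediate. Every fit satisfies $p_i^\top Y[p_{<i}]p_i\le1$. By~\eqref{eq:chain}, we therefore always have $P^\top YP\le1$, so Lemma~\ref{lem:barrier} applies to each $A_c$ with $h=d^t$. By~\eqref{eq:chain} again, every $Y[p_{<i}]$ has trace at most $2$.

By the Chernoff bound for sampling without replacement, $B_j$ contains at least $\frac78\alpha T_j$ genuine batches except with probability $e^{-\alpha T_j/128}\le\delta/(2J)$. Condition on the adversarial batches and on groups that all have this property. As the adversary is oblivious, the genuine samples remain independent and keep their distributions.

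Suppose stage $j$ starts with some $c\in L$ such that $v=w^*-c$ has norm at most $R$. This holds for $j=J$. It suffices to show that the stage ends with $\dist(w^*,L)\le R/2$ except with conditional probability $\delta/(2J)$.

Put $r=\theta R/200$ and $\tau=24t/\sqrt n$. By the bounds on $n$ and $T_j$,
\[
\Big(\frac{\tau\rho}R\Big)^2\le\frac{4608\,t^2}n\Big(\alpha^{-1/t}+\frac d{(\alpha T_j)^{1/t}}\Big)\le\frac{9216\,\eps_j^2}\kappa\le(10^{-6}\theta^4\eps_j)^2 .
\]
Since $\eps_j=\min\{1,R/\sigma\}$, this implies~\eqref{eq:fit}. Also $\dim\{c\}=0$ and $\|v\|\le\rho$.

Call a genuine batch \emph{unlucky} if one of the following happens.
\begin{enumerate}
\item Some block $S_i$ is not $\tau$-regular for the matrix $Z$ that Lemma~\ref{lem:fit} associates with its fit around $c$.
\item We have $\dist(w^*,U)\le r$, but the selected point is farther than $R/6$ from $w^*$.
\end{enumerate}
The matrix $Z$ for $S_i$ is determined by earlier batches and earlier blocks, and $|S_i|\ge n/(4t)$. By Lemma~\ref{lem:reg}(a), the first event has probability at most $t\cdot36t/(n\tau^2)=1/16$, given the earlier batches. The set $U$ is independent of $S_0$. Moreover $|S_0|\ge n/2$ and $\ln(16|U|)\le\ln(32t/\alpha)\le5t\alpha^{-1/t}$. By Lemma~\ref{lem:select}, the second event also has conditional probability at most $1/16$.

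Let $g\ge\frac78\alpha T_j$ be the number of genuine batches in $B_j$. By the Azuma--Hoeffding inequality, at most $g/4$ of them are unlucky, except with probability $e^{-g/32}\le\delta/(2J)$.

Consider a genuine batch that is not unlucky. By Lemma~\ref{lem:fit}, either it adds a point within $R/6$ of $w^*$ to $W$, or its fits around $c$ satisfy $p_i\cdot v\ge\rho$ for every $i$. In the second case $P\cdot v^{\otimes t}\ge\rho^t$. Since $A_c\prec(d^t+T_j)I$ at the end of the stage, the second case occurs at most $(d^t+T_j)(R/\rho)^{2t}=\alpha T_j/8$ times. So at least $(\frac34\cdot\frac78-\frac18)\alpha T_j>\alpha|W|/2$ points of $W$ lie within $R/6$ of $w^*$, and Lemma~\ref{lem:cluster} finishes the stage.
\end{proof}

\appendix

\section{Regularity conditions}

We use the standard symmetrization and contraction inequalities~\cite[Chapter~11]{BLM} in the following form. Let $x_1,\dots,x_k$ be independent integrable random vectors, and let $\zeta_1,\dots,\zeta_k$ be independent uniform signs. Let $\mathcal T$ be a bounded set of tuples $(\Delta_1,\dots,\Delta_k)$, and let $\phi$ be convex and nondecreasing. For either fixed choice of the sign $\pm$,
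\begin{equation}\label{eq:sym}
\E\,\phi\Big(\sup_{\mathcal T}\ \pm\sum_i\big(|x_i\cdot\Delta_i|-\E|x_i\cdot\Delta_i|\big)\Big)\le\E\,\phi\Big(2\sup_{\mathcal T}\sum_i\zeta_i\,x_i\cdot\Delta_i\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
We may restrict to $\tr Z=1$. Write $D_S(Z)=V_S(Z)+\|Z^{1/2}\xi_S\|/\sigma$, where $V_S(Z)$ is the supremum in the definition. Let $z_S=\frac1{|S|}\sum_{i\in S}\zeta_ix_i$. By independence and our assumptions, both $z_S$ and $\xi_S/\sigma$ have second moment matrix at most $I/|S|$.

(a) Use $\theta\|\Delta\|\le\E|x\cdot\Delta|$ and apply~\eqref{eq:sym} with $\phi(a)=\max\{a,0\}^2$. This gives $\E V_S(Z)^2\le4\E\|Z^{1/2}z_S\|^2\le4/|S|$. Also $\E\|Z^{1/2}\xi_S\|^2/\sigma^2\le1/|S|$. So $\E D_S(Z)^2\le9/|S|$, and Markov's inequality applies.

(b) Let $N=|G|$, and let $(a_b)_{b\in G}$ be any independent vectors with $\E[a_ba_b^\top]\preceq I/n$. We use the Gaussian argument from the little Grothendieck inequality. If $g\sim N(0,Z)$, then $\|Z^{1/2}a\|=\sqrt{\pi/2}\,\E_g|g\cdot a|$ and $\E\|g\|\le1$. Therefore
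\[
\sup_Z\sum_b\|Z^{1/2}a_b\|\le\sqrt{\pi/2}\,\sup_{\|u\|\le1}\sum_b|a_b\cdot u| .
\]
By~\eqref{eq:sym}, the last supremum has expectation at most
\[
\frac N{\sqrt n}+2\,\E\Big\|\sum_b\zeta_ba_b\Big\|\le\frac{N+2\sqrt{Nd}}{\sqrt n}\le\sqrt5\,N\sqrt{\frac{1+d/N}n}.
\]
Next apply~\eqref{eq:sym} to all genuine samples together. Let $\mathcal T$ consist of the tuples that are constant on each batch and whose entries all lie in a common ellipsoid $\cE(Z)$ with $\tr Z=1$. We obtain
\[
\E\sup_Z\sum_bV_b(Z)\le2\,\E\sup_Z\sum_b\|Z^{1/2}z_b\| .
\]
Taking $a_b=z_b$ and then $a_b=\xi_b/\sigma$ above gives
\[
\E\sup_Z\sum_bD_b(Z)\le3\sqrt{5\pi/2}\;N\sqrt{\frac{1+d/N}n}\le\frac{N\tau}{400}.
\]
Hence $\Psi=\sup_Z|\{b\in G:D_b(Z)>\tau\}|$ has mean at most $N/400$, and Markov's inequality gives $\Pr[\Psi\ge N/4]\le0.01$. Replacing one batch changes $\Psi$ by at most $1$. The bounded differences inequality therefore gives $\Pr[\Psi\ge N/4]\le\exp(-2(99/400)^2N)\le e^{-N/9}$.
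\end{proof}

\section{Guarantees for a single fit}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
The minimum in \textsc{Fit} is attained, since the feasible prediction vectors form the sum of an affine subspace and a compact set.

First suppose that $f_S(w^*)<f_S(w)$. By convexity, every point $w+\lambda(w^*-w)$ with $0<\lambda\le1$ has smaller loss than $w$, and so is infeasible. Let $u=\pi_F(w)$ and
\[
\psi(\lambda)=(u+\lambda(v-u))^\top Y^{-1}(u+\lambda(v-u)).
\]
Then $\psi(\lambda)>\rho^2\ge\psi(0)$ on $(0,1]$. It follows that $\psi(0)=\rho^2$ and $\psi'(0)\ge0$. Thus $u^\top Y^{-1}v\ge\rho^2$, which says that $p\cdot v\ge\rho$.

Now suppose that $f_S(w)\le f_S(w^*)$, and assume for contradiction that $\|w-w^*\|>r$. Choose $\lambda\in(0,1)$ so that $\Delta=\lambda(w-w^*)$ has norm $r$. By convexity, $f_S(w^*+\Delta)\le f_S(w^*)$. We can write
\[
\Delta=\Pi\Delta+\lambda\pi_F(w)-\lambda v .
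\]
The three terms lie in $\cE(r^2\Pi)$, $\cE(\rho^2Y)$ and $\cE(vv^\top)$, so $\Delta\in\cE(Z)$ by the Cauchy--Schwarz inequality. Also $\tr Z\le9\rho^2$, and $6\tau\rho\le\theta r$ by~\eqref{eq:fit}. So~\eqref{eq:growth} applies, and with~\eqref{eq:fit} it gives the contradiction
\[
f_S(w^*+\Delta)-f_S(w^*)\ge\theta^2r^2/4-6\sigma\tau\rho\ge\Big(\frac14-\frac6{25}\Big)\theta^2r^2>0 .\qedhere
\]
\end{proof}

\section{The remaining subroutines and their analysis}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
We show by induction that $M_k=(h+k)I-A_k$ is positive definite with $\tr M_k^{-1}\le1$. This holds for $k=0$.

In step $k$, the matrix in \textsc{Shape} is $Q=(M_{k-1}+I)^{-1}\succ0$. Since $\frac1{a+1}+\frac1{(a+1)^2}\le\frac1a$ for $a>0$, we have
\[
\tr Q+\tr(Q^2)\le\tr M_{k-1}^{-1}\le1 .
\]
In particular $Y_k\succ0$ and $\tr Y_k=\tr Q+1\le2$.

Let $p\ne0$ satisfy $p^\top Y_kp\le1$. Then $1-p^\top Qp\ge p^\top Q^2p/\tr(Q^2)>0$. Hence $Q^{-1}-pp^\top\succ0$, and the Sherman--Morrison formula gives
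\[
\tr\big((Q^{-1}-pp^\top)^{-1}\big)=\tr Q+\frac{p^\top Q^2p}{1-p^\top Qp}\le\tr Q+\tr(Q^2)\le1 .
\]
Both conclusions also hold for $p=0$. The matrix $M_k$ is an average of such matrices $Q^{-1}-pp^\top$, and $M\mapsto\tr M^{-1}$ is convex on positive definite matrices. This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Each output point marks at least $\alpha|W|/2$ new points, so $|L|\le2/\alpha$. The points within $R/6$ of $w^*$ are within $R/3$ of one another, so the procedure cannot stop while all of them are unmarked. An output point that marks one of them is within $R/3+R/6$ of $w^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Put $r=\theta R/200$ and $\tau=\theta^2\eps/200$, so that $\tau\le\theta/2$ and $\sigma\tau\le\theta r$. Each part has at least $108/\tau^2$ samples. Take $w_0\in U$ with $\|w_0-w^*\|\le r$, and any $w'\in U$ with $\|w'-w_0\|\ge R/12$. Write $\Delta_0=w_0-w^*$ and $\Delta=w'-w^*$. Then $a=\theta\|\Delta\|$ is at least $15r$.

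Fix a part $S'$. By Lemma~\ref{lem:reg}(a) and Markov's inequality, each of the following fails with probability at most $1/12$: the part is $\tau$-regular for $\Delta\Delta^\top$; it is $\tau$-regular for $\Delta_0\Delta_0^\top$; and $\frac1{|S'|}\sum_{S'}(x\cdot\Delta_0)^2\le12r^2$. When all three hold, \eqref{eq:excess} and~\eqref{eq:growth} give
\[
f_{S'}(w_0)-f_{S'}(w^*)\le12r^2+2\sigma\tau r\le14r^2,\qquad
f_{S'}(w')-f_{S'}(w^*)\ge a^2/4-2ra\ge26r^2 .
\]
So $w_0$ wins each part with probability at least $3/4$. By Hoeffding's inequality and a union bound, $w_0$ beats all such $w'$ except with probability $|U|e^{-s/8}\le1/16$.

In that event $w_0$ meets the selection rule. Two points cannot beat each other, so every point that meets the rule is within $R/12$ of $w_0$, and hence within $R/6$ of $w^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

By scaling the labels, we may assume $\sigma=1$. Set
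\[
q=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\qquad s=\Big\lceil\frac{10\ell}q\Big\rceil,\qquad\nu=\min\Big\{\frac1{8d},\frac1{144\alpha^2mn}\Big\},
\]
and take $m_0=32q^s\ln(40q^s)$ and $d_0=16\ln(10s^2q^2)$. Note that $q\ge2$ and $q-1>1/(6\alpha)$. We use the standard bounds $\Pr[\chi_k^2\ge2k]\le e^{-k/16}$ and $\Pr[\chi_k^2\le k/2]\le e^{-k/16}$.

\paragraph{Candidate genuine sets.}
Assign each batch a \emph{type} $z\in[q]^s$, as evenly as possible. Every type then has between $m/(2q^s)$ and $2m/q^s$ batches. A \emph{slice} is a set of types of the form $\{z:z_j=a\}$, and we identify it with its batches and their samples. There are $sq\ge10\ell$ slices, and each contains at least $m/(2q)\ge\alpha m$ batches.

Define two matrices indexed by types:
\[
K(z,z')=\prod_{j=1}^s\frac q{q-1}\mathbf 1[z_j\ne z_j'],\qquad H(z,z')=1-K(z,z').
\]
They have the following properties.
\begin{enumerate}
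\item[(i)] $H(z,z')=1$ whenever $z$ and $z'$ lie in a common slice.
\item[(ii)] $H\succeq-\frac{q^s}{(q-1)^2}I$. Indeed, $K$ is a tensor power with eigenvalues $q^s(-1/(q-1))^i$ for $0\le i\le s$, where $i=0$ corresponds to the constant vector. So the eigenvalues of $H$ are $0$ and $-q^s(-1/(q-1))^i$ for $i\ge1$.
\item[(iii)] For distinct slices $S,S'$, the average of $K$ over pairs of types in $S\times S'$ is at least $1$. Indeed, the average factors over coordinates. A coordinate contributes $1$, unless both slices fix it, in which case it contributes $q/(q-1)$.
\end{enumerate}

\paragraph{The genuine distribution.}
For $\mu\in\R^d$, draw $y\sim N(0,1)$ and $x=y\mu+g$ with an independent $g\sim N(0,I)$. The learner is shown $(x/\sqrt2,y)$. This is a Gaussian linear model with covariance $(I+\mu\mu^\top)/2$, independent noise of variance $1/(1+\|\mu\|^2)$, and regression vector
\[
w(\mu)=\frac{\sqrt2\,\mu}{1+\|\mu\|^2}.
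\]
For $\|\mu\|\le1/2$, it has all the properties listed in the theorem. On this ball the Jacobian of $w(\cdot)$ is symmetric, with eigenvalues at least $\sqrt2(1-\|\mu\|^2)/(1+\|\mu\|^2)^2\ge1/2$. Hence
\begin{equation}\label{eq:lip}
\|w(\mu)-w(\mu')\|\ge\|\mu-\mu'\|/2\qquad\text{for }\|\mu\|,\|\mu'\|\le1/2 .
\end{equation}

\paragraph{The adversary.}
Choose a uniformly random slice $S$ and an independent $\mu\sim N(0,\nu I)$. The batches in $S$ are genuine and follow the model above. The adversary draws all other labels independently from $N(0,1)$. From now on $y\in\R^{mn}$ denotes the vector of all labels, which is standard Gaussian and independent of $(S,\mu)$.

Let $\omega_z$ be the sum of the squared labels of type $z$, and let $\bar\omega=mn/q^s$. Call $y$ \emph{balanced} if $\bar\omega/4\le\omega_z\le4\bar\omega$ for all $z$. This fails with probability at most $2q^se^{-\bar\omega/32}\le1/20$, and in that case the adversary sets its covariates to zero.

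For balanced $y$, let $V$ be the $mn\times q^s$ matrix with $V_{iz}=y_i$ if sample $i$ has type $z$, and $V_{iz}=0$ otherwise. Put
\[
\Gamma=I+\nu VHV^\top .
\]
We have $\|V\|^2=\max_z\omega_z\le4\bar\omega$. By (ii), the least eigenvalue of $\Gamma$ is at least $1-4\nu mn/(q-1)^2>0$.

Let $X$ be the $mn\times d$ matrix of all covariates before division by $\sqrt2$. Given $S$ and $y$, and averaging over $\mu$, the genuine rows of $X$ have i.i.d.\ centered Gaussian columns with covariances $\mathbf 1[i=i']+\nu y_iy_{i'}$. By (i), this is exactly the block of $\Gamma$ indexed by $S$. The adversary completes each column independently, using the conditional law of $N(0,\Gamma)$ given the genuine entries. Then, given $S$ and a balanced $y$, the columns of $X$ are i.i.d.\ $N(0,\Gamma)$. This law does not depend on $S$.

\paragraph{The candidates are far apart.}
Fix a balanced $y$. For each slice $T$, let $y_T$ be $y$ with its entries outside $T$ set to zero, and let $a_T=\nu\|y_T\|^2$. Given $X$, draw independently for each slice
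\[
\mu_T\sim N\Big(\frac{\nu X^\top y_T}{1+a_T},\ \frac\nu{1+a_T}I\Big).
\]
For $T=S$ this is the posterior of $\mu$ given the genuine samples. The adversary uses $\mu$ only through those samples. Therefore $(S,X,\mu)$ has the same law as $(S,X,\mu_S)$, where $S$ is uniform and independent of $X$ and of the whole family $(\mu_T)_T$. In particular, each $\mu_T$ has law $N(0,\nu I)$.

For distinct slices $T,T'$, the $d$ coordinate pairs of $(\mu_T,\mu_{T'})$ are i.i.d.\ centered Gaussian pairs, with variances $\nu$ and covariance
\[
\frac{\nu^2\,y_T^\top\Gamma y_{T'}}{(1+a_T)(1+a_{T'})}.
\]
By (iii) and balance,
\[
\sum_{z\in T,\,z'\in T'}\omega_z\omega_{z'}K(z,z')\ge\Big(\frac{\bar\omega q^{s-1}}4\Big)^2\ge\frac{\|y_T\|^2\|y_{T'}\|^2}{256}.
\]
Since $H=1-K$ entrywise, it follows that
\begin{align*}
\nu\,y_T^\top\Gamma y_{T'}&=\nu\,y_T\cdot y_{T'}+\nu^2\sum_{z\in T,\,z'\in T'}\omega_z\omega_{z'}H(z,z')\\
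&\le\frac{a_T+a_{T'}}2+\frac{255}{256}\,a_Ta_{T'}\le\frac{255}{256}(1+a_T)(1+a_{T'}).
\end{align*}
So each coordinate of $\mu_T-\mu_{T'}$ has variance at least $\nu/128$. Except with probability $(sq)^2e^{-d/16}\le1/10$, all distinct slices therefore satisfy
\[
\|\mu_T\|^2\le2\nu d\le1/4\qquad\text{and}\qquad\|\mu_T-\mu_{T'}\|^2\ge\nu d/256 .
\]
Let $\beta=10^{-3}\min\{1,\sqrt{d/(\alpha^2mn)}\}$. In this event, \eqref{eq:lip} gives $\|w(\mu_T)-w(\mu_{T'})\|\ge\sqrt{\nu d}/32>2\beta$.

\paragraph{Conclusion.}
In that event, a list of $\ell$ vectors is within $\beta$ of $w(\mu_T)$ for at most $\ell$ slices $T$. The slice $S$ is uniform and independent of the list and of the family $(\mu_T)_T$. So, in the original experiment,
\[
\Pr\big[\|\mu\|>1/2\ \text{ or }\ \dist(w(\mu),L)\le\beta\big]\le\frac1{20}+\frac1{10}+\frac\ell{sq}\le\frac14 .
\]
Hence for some fixed $S$ and some fixed $\mu$ with $\|\mu\|\le1/2$, the error exceeds $\beta$ with probability at least $3/4$. \qed

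\section{Proof of Corollary~\ref{cor:main}}

The adaptive upper bound is Theorem~\ref{thm:adaptive}. The oblivious upper bound is Theorem~\ref{thm:oblivious} with $t=1$, $R_0=\sigma$ and $\delta=1/3$. Here $J\le\eps^{-2}$, and the term that does not involve $d$ is negligible for large $d$.

Gaussian covariates with $I/2\preceq\Sigma\preceq I$ satisfy our assumptions with $\theta=1/2$, so we may use them in the lower bounds. The oblivious lower bound is the classical volume argument. Let the adversarial batches be zero, and let there be $M=\lceil\alpha m\rceil n$ genuine samples with $x\sim N(0,I)$ and noise $N(0,\sigma^2)$. Draw $w^*\sim N(0,\sigma^2I/(2d))$, and let $X$ be the genuine design matrix. With probability $1-o(1)$ as $d\to\infty$, we have $\|w^*\|\le\sigma$ and $\tr(X^\top X)\le2Md$.

The posterior of $w^*$ is Gaussian with precision $(X^\top X+2dI)/\sigma^2$. Under the trace bound, the AM--GM inequality shows that its density is at most $((M+d)/(\pi\sigma^2))^{d/2}$. A ball of radius $\eps\sigma$ has volume at most $(2\pi e\eps^2\sigma^2/d)^{d/2}$. If $M\le d/(50\eps^2)$, each such ball therefore has posterior mass at most $2^{-d}$, and a list of $\ell$ vectors succeeds with probability $o(1)$. So $\alpha mn=\Omega(d/\eps^2)$ is necessary against either adversary.

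For large $d$, this forces $m\ge m_0$. Theorem~\ref{thm:lower} then shows that success against adaptive adversaries requires $10^{-3}\sqrt{d/(\alpha^2mn)}<\eps$, that is, $\alpha mn>10^{-6}d/(\alpha\eps^2)$. \qed

\end{document}
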